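# The genetic sampler for matchings needs quadratically many generations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Díaz, Serna and Spirakis proposed to sample matchings in parallel with a genetic system started from a random edge, and stated that it converges in $O(\log n)$ generations. We give $n$-vertex graphs on which its variation distance from uniform is still $1-o(1)$ after $o(n^2)$ generations. No other local mating rule repairs this. Consider any two-parent rule that passes on only edges of the parents, ignores vertex names, treats each edge according to its component in the union of the parents, and preserves the uniform distribution on every graph. From the same start, it needs $\Omega(n^2)$ generations to reach distance $1/n$. This is optimal up to logarithmic factors: the lazy version of the original rule reaches distance $1/n$ in $O(n^2\log^4 n)$ generations on every simple graph.

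## 1 Introduction

An *almost uniform generator* for matchings receives a graph and an $\epsilon>0$, and outputs a matching whose distribution is within variation distance $\epsilon$ of uniform. The classical generators run a Markov chain that changes one or two edges at a time [JS89]. Miao and Yin [MY26] recently proved that $O(\mu(\log^2 n+\log(1/\epsilon)))$ single-edge updates suffice on a simple graph with $n$ vertices and $\mu$ edges.

A *genetic system* tries to go faster by letting samples act on each other. Two parents are drawn independently from the current distribution, and the distribution of their offspring is the next *generation*. Bit vectors show why this is attractive. If the offspring is the sum modulo two of its parents, then $t$ generations started from a random unit vector perform $2^t$ steps of the walk on the hypercube.

Díaz, Serna and Spirakis [DSS96] carried this idea over to matchings. Their system starts from a uniformly random edge, and the edges of one parent serve as the moves of a walk from the other. Theorem 7 of [DSS96] states that $O(\log n)$ generations suffice, and their RNC generator rests on it. The argument treats the transition matrices of different generations as if they had common eigenvectors, which is not justified. The abstract of a later report [DSS98] claims convergence, with only empirical evidence for its speed.

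Sampling by nonlinear systems goes back to Rabinovich, Sinclair and Wigderson [RSW92], who treated matchings of trees. Rates of convergence are known for recombination of strings [RRS95], for the Ising model at high temperature [CS23], and for independent sets at low density [ACC+26]. In the first two settings, suitable rules do converge in $O(\log n)$ generations. For the system of [DSS96] we know of no earlier polynomial lower bound, and of no valid upper bound.

We determine, up to logarithmic factors, what local mating can achieve from this start. On a clique joined to an independent set of twice its size, the system of [DSS96] stays at distance $1-o(1)$ from uniform for $o(n^2)$ generations. Thus their Theorem 7 is false. On the same graph, every sequence of *local* rules, in the sense of Definition 1, needs $\Omega(n^2)$ generations to reach distance $1/n$. There a whole generation is worth at most $O(\log^2 n)$ sequential updates.

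The reason is that all local rules change the edge probabilities by the same logistic equation, up to a speed parameter. An edge can double its probability in one generation, but an edge of probability $p$ can lose at most $p^2$. Mistakes made in the first generations therefore take very long to undo.

In the other direction, we prove that the lazy version of the original rule reaches distance $\epsilon$ within
$$O\big(\min\{\mu+\Delta^2,\ \Delta^3\}\,\log^3 n\,\log(n/\epsilon)\big)$$
generations on every simple graph of maximum degree $\Delta$. This part uses the log-Sobolev inequality of [MY26]. The lower bounds are self-contained.

Section 2 defines local rules and derives the logistic equation. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 lists what remains open.

## 2 The mating rules and the logistic equation

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $\mu\ge1$ edges and maximum degree $\Delta$. Let $M$ be its set of matchings and $\pi$ the uniform distribution on $M$. A vertex is *free* in a matching if it is not covered. An edge is *addable* if both its ends are free.

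A *mating rule* on $V$ assigns a random matching, the offspring, to each ordered pair $(x,y)$ of matchings of the complete graph on $V$.

**Definition 1 (Local rule).** *A mating rule is local if it has the following three properties.*

1. *The offspring is contained in $x\cup y$.*
2. *The rule commutes with permutations of $V$. The probability that an edge of $x\cup y$ is inherited depends only on the restrictions of $x$ and $y$ to the component of $x\cup y$ containing that edge.*
3. *For every graph on $V$, two independent uniform matchings have a uniform offspring.*

Components may be arbitrarily long, and the decisions in different components need not be independent.

The *genetic system* starts from the uniform distribution $\Pi_0$ on the one-edge matchings of $G$. The generation $\Pi_{t+1}$ is the distribution of the offspring of two independent samples from $\Pi_t$. We allow a different local rule at each time, and the sequence of rules may be chosen with knowledge of $G$.

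For an edge $e$, let $\tau_e$ be the map that removes $e$ if it is present, adds $e$ if it is addable, and otherwise does nothing. It is an involution of $M$, and the maps of disjoint edges commute.

**Definition 2 (The rules $R_\theta$).** *Given parents $(x,y)$, select each edge of $y$ independently with probability $\theta$. Apply to $x$ the maps $\tau_e$ of the selected edges.*

These rules are local; property 3 holds because each $\tau_e$ permutes $M$. The rule of [DSS96] is $R_1$, and we call $R_{1/2}$ the *lazy rule*. Another local rule is the crossover that copies each component of $x\cup y$ from a random parent. Mixtures of local rules are local.

Let $p_e(t)$ be the probability under $\Pi_t$ that $e$ is present, and $r_e(t)$ the probability that it is addable.

**Lemma 1.** *Every local rule has a parameter $\theta\in[0,1]$ such that, if the rule is used at time $t$, then for all edges $e$,*
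$$p_e(t+1)=p_e(t)\,\big(1+\theta\,(r_e(t)-p_e(t))\big).\tag{1}$$
*The parameter of $R_\theta$ is $\theta$.*

*Proof.* Fix $e$, and let $\kappa(x,y)$ be the probability that the offspring of $(x,y)$ contains $e$. For an edge set $F$ put
$$\xi(F)=\sum_{x\cup y=F}\big(\kappa(x,y)-\mathbf 1[e\in x]\big),$$
where the sum is over ordered pairs of matchings. Property 3 gives $\sum_{F\subseteq E'}\xi(F)=0$ for every edge set $E'$. By induction on $|F|$, every $\xi(F)$ is zero.

Suppose $F=x\cup y$ is connected, contains $e$, and has at least two edges. Its edges alternate between the parents, so $(x,y)$ and $(y,x)$ are the only pairs with union $F$. Hence
$$\kappa(x,y)+\kappa(y,x)=\mathbf 1[e\in x]+\mathbf 1[e\in y].$$
By properties 1 and 2, this identity holds for all parents, unless $\{e\}$ is a component of their union. The parents are exchangeable, so only that exceptional case contributes to $p_e(t+1)-p_e(t)$.

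Put $\theta=1-\kappa(\{e\},\{e\})$, which by symmetry does not depend on $e$. From $\xi(\{e\})=0$ we get
$$\kappa(\{e\},\emptyset)+\kappa(\emptyset,\{e\})=1+\theta.$$
Both parents contain $e$ with probability $p_e^2$, which contributes $-\theta p_e^2$. With probability $2p_er_e$, one parent contains $e$ and it is addable in the other, which contributes $\theta p_er_e$. □

The case $\theta=0$ is the familiar conservation of marginals under crossover [RRS95, CS23]. The rule of [DSS96] already has the largest possible parameter.

## 3 Bounding the mixing time from below

Let $G_k$ consist of a clique $K$ on $k$ vertices, an independent set $I$ on $2k$ vertices, and all edges between them. Then $n=3k$ and $\mu\le 5k^2/2$. Edges inside $K$ are *inner* and the others are *outer*. Every matching has at most $k$ edges.

**Lemma 2.** *Under $\pi$, each inner edge of $G_k$ has probability at most $1/k^2$, and the expected size of the matching is at least $k-3/2$.*

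*Proof.* Every matching leaves at least $k$ vertices of $I$ free, and at least $k+2$ if it contains an inner edge $uv$. So $uv$ can be replaced by two outer edges at $u$ and $v$ in more than $k^2$ ways, and the result determines the original matching. This proves the first claim. In the same way, a given vertex of $K$ is free with probability at most $1/k$. The size of a matching is $k$, minus the number of free vertices of $K$, minus the number of inner edges. □

Each $\Pi_t$ is invariant under the automorphisms of $G_k$. Write $a_t$ for the probability of a given inner edge, $b_t$ for that of a given outer edge, and $s_t$ for the expected size. Let $\theta_t$ be the parameter of the rule used at time $t$.

Fix $0<\eta\le1/32$ with $\eta k>1$. Let $t_*$, possibly infinite, be the first time at which $s_t\ge\eta k$. We show that the matchings cannot grow to this size without acquiring far too many inner edges.

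**Lemma 3.** *Put $\lambda_t=1-4\theta_ts_t/k$. For $t<t_*$ we have $a_{t+1}\ge(1+\theta_t)\lambda_ta_t$. If $t_*$ is finite, then $\prod_{t<t_*}\lambda_t\ge1-10\eta$, and*
$$a_t\ge\frac1{4k/\eta+2t}\qquad\text{for all }t\ge t_*.$$

*Proof.* Each vertex is covered with probability at most $2s_t/k$. Both ends of $e$ are covered when $e$ is present, so inclusion–exclusion gives $r_e-p_e\ge1-4s_t/k$. By (1),
$$(1+\theta_t)\lambda_t\ \le\ 1+\theta_t\Big(1-\frac{4s_t}k\Big)\ \le\ \frac{p_e(t+1)}{p_e(t)}\ \le\ 1+\theta_t .$$
For $t<t_*$ this implies $s_{t+1}-s_t\ge\frac78\theta_ts_t$. It also implies $s_{t_*}\le2\eta k$. Therefore $\sum_{t<t_*}\theta_ts_t\le\frac{16}7\eta k$, which gives the bound on the product.

Since $s_0=1$ and $a_0=1/\mu$,
$$a_{t_*}\ge\frac{1-10\eta}{\mu}\prod_{t<t_*}(1+\theta_t)\ge\frac{(1-10\eta)s_{t_*}}\mu\ge\frac\eta{4k}.$$
At all times $a_t\le1/(k-1)\le 1/2$, and (1) gives $a_{t+1}\ge a_t(1-a_t)$. Hence $1/a_{t+1}\le1/a_t+2$. □

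**Theorem 1.** *Let $k\ge512$ and $n=3k$. For every sequence of local rules and every $t\le n^2/72$, the genetic system on $G_k$ satisfies*
$$\|\Pi_t-\pi\|_{TV}\ \ge\ \frac{k-1}{256k+4t}\ >\ \frac1n .$$
*At these times the relative pointwise distance $\max_x|\Pi_t(x)/\pi(x)-1|$ is at least $1$.*

*Proof.* Take $\eta=1/32$. The hypotheses give $256k+4t\le k^2$, and hence the second inequality.

If $t<t_*$, the expectations of $|x|/k\in[0,1]$ under $\Pi_t$ and $\pi$ differ by more than $1/2$, by Lemma 2. So the variation distance exceeds $1/2$, and the relative pointwise distance is at least twice as large.

If $t\ge t_*$, then $a_t\ge1/(128k+2t)\ge2/k^2$. This is at least twice the probability of an inner edge under $\pi$, which proves the pointwise claim. The probabilities that a fixed vertex of $K$ is covered by an inner edge differ by at least $(k-1)a_t/2$, which proves the other claim. □

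For the original rule and its lazy version, the excess of inner edges is present in almost every individual.

**Theorem 2.** *Use the rule $R_1$ at all times, or the rule $R_{1/2}$ at all times. If $t=o(k^2)$, then on $G_k$ we have $\|\Pi_t-\pi\|_{TV}\to1$ as $k\to\infty$.*

*Proof.* Let $\theta$ be the parameter of the rule. We fix $\eta$ and show that the distance is at least $1-O(\eta)-o(1)$. If $t<t_*$, the event $|x|\ge k/2$ has probability at most $2\eta$ under $\Pi_t$ and at least $1-3/k$ under $\pi$. So assume $t\ge t_*$.

We will use the following consequence of symmetry. Given that one edge is present, a specified edge disjoint from it is present with probability at most $1/(k-3)$. Indeed, the second edge has at least $k-3$ equally likely, mutually exclusive copies at an end in $K$.

*Pairs at time $t_*$.* Let $c_i$ be the probability under $\Pi_i$ of two given disjoint inner edges. An inherited edge lies in the left parent or is selected from the right one. Hence
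$$c_{i+1}\le(1+\theta^2)c_i+2\theta a_i^2 .$$
For $i<t_*$, Lemma 3 gives $c_{i+1}/a_{i+1}^2\le\lambda_i^{-2}\max\{1,c_i/a_i^2\}$. As $c_0=0$,
$$c_{t_*}\le(1-10\eta)^{-2}a_{t_*}^2.\tag{2}$$

*Inner edges are rarely addable after $t_*$.* If $u\in K$ is free, the fraction of free vertices in $I$ is at least the fraction in $K\setminus\{u\}$. So $r_e$ is at least as large for outer edges as for inner ones. The right side of (1) is increasing in $r_e$, and in $p_e$ on $[0,1/2]$. By induction, $a_i\le b_i$ for all $i$.

Let $\varphi_i$ be the probability that a given vertex of $K$ is free, and $\psi_i$ the probability that two given vertices of $K$ are free. Then
$$1-\varphi_i=(k-1)a_i+2kb_i\le3kb_i.$$
A vertex of $K$ that is free in the left parent has at least $k$ free neighbours in $I$. It becomes covered with probability at least $\theta kb_i\ge(1-\varphi_i)/6$. A covered vertex becomes free only if its edge also lies in the right parent. Thus
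$$\varphi_{i+1}\le\Big(1-\frac{1-\varphi_i}6\Big)\varphi_i+\frac1{k-1},\qquad
\psi_{i+1}\le\Big(1-\frac{1-\varphi_i}6\Big)\psi_i+\frac{2\varphi_i}{k-1}+O(k^{-2}).$$
The last term accounts for left parents that cover both vertices. In that case either two specified edges lie in the right parent, or the edge joining the two vertices lies in both parents.

Every edge meets $K$, so $\varphi_{t_*}\le1-\eta$. The right side of the first recursion is increasing in $\varphi_i$, and for large $k$ it preserves this bound. From $t_*$ on, both contraction factors are therefore at most $1-\eta/6$. Summing the recursions gives
$$\sum_{i=t_*}^{t}\varphi_i=O_\eta(1+t/k),\qquad \sum_{i=t_*}^{t}\psi_i=O_\eta(1+t/k^2)=O_\eta(1).\tag{3}$$

*Many inner edges survive.* Draw $X_{t_*}$ from $\Pi_{t_*}$. Let $X_{i+1}$ be the offspring of $X_i$ and a fresh right parent from $\Pi_i$, so that $X_t$ has distribution $\Pi_t$. Let $Z$ count the inner edges that belong to all of $X_{t_*},\dots,X_t$.

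An inner edge of $X_{t_*}$ survives with probability $\sigma=\prod_{i=t_*}^{t-1}(1-\theta a_i)$. By (1),
$$a_t=a_{t_*}\prod_{i=t_*}^{t-1}(1-\theta a_i+\theta\psi_i)\le a_{t_*}\,\sigma\,\exp\Big(2\sum_{i=t_*}^{t-1}\psi_i\Big).$$
Lemma 3 and (3) now give
$$\mathbb EZ=\binom k2a_{t_*}\sigma=\Omega_\eta\Big(\frac{k^2}{k+t}\Big)\to\infty .$$
In particular $\sigma=\Omega_\eta(k^{-2})$, so $\sum_{i=t_*}^{t-1} a_i=O_\eta(\log k)$. Since $c_i\le a_i/(k-3)$, two disjoint inner edges both survive with probability
$$\prod_{i=t_*}^{t-1}(1-2\theta a_i+\theta^2c_i)\le\sigma^2\exp\Big(4\sum_{i=t_*}^{t-1}c_i\Big)=(1+o(1))\sigma^2 .$$
Together with (2), this yields $\operatorname{Var}Z\le(O(\eta)+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $X_t$ has at least $\mathbb EZ/2$ inner edges with probability $1-O(\eta)-o(1)$. Under $\pi$ this event has probability $o(1)$, by Lemma 2. □

## 4 Bounding the mixing time from above

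The rule $R_1$ does not converge on every graph. If the edges of $G$ are disjoint, the offspring is the symmetric difference of the parents, and only matchings of even size occur after time $0$. In this section we use the lazy rule $R_{1/2}$, and we put $N=\mu+\Delta^2$.

Inner products, norms, variances and densities refer to $\pi$. For $f\ge0$ let $\operatorname{Ent}f=\pi(f\log f)-\pi(f)\log\pi(f)$. For $B\subseteq E$, let $P_B$ be the conditional expectation given the matching outside $B$, and put
$$Q_B=1-P_B,\qquad \operatorname{Ent}_Bf=\operatorname{Ent}f-\operatorname{Ent}(P_Bf).$$
Both $\|Q_Bf\|$ and $\operatorname{Ent}_Bf$ increase with $B$. For a density $f$, the quantity $\operatorname{Ent}_Bf$ is the relative entropy of $f\pi$ with respect to $(P_Bf)\pi$. We also use the standard inequality $\operatorname{Ent}_Bf\ge\|Q_B\sqrt f\|^2$.

The following result is [MY26, Theorem 1.4 and Corollary 4.3], at activity $1$.

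**Theorem 3 (Miao and Yin).** *There is an absolute constant $C$ such that, with $\Lambda=C\log n\ge1$, every simple graph on $n$ vertices and every $g:M\to\mathbb R$ satisfy*
$$\operatorname{Ent}(g^2)\le\Lambda\sum_{e\in E}\|Q_eg\|^2.$$

As usual, this implies $\operatorname{Var}g\le\Lambda\sum_e\|Q_eg\|^2$. Conditioning $\pi$ outside $B$ leaves the uniform distribution on the matchings of a subgraph. So the theorem also implies
$$\operatorname{Ent}_Bf\le\Lambda\sum_{e\in B}\operatorname{Ent}_ef\qquad(B\subseteq E).\tag{4}$$

We have $P_ef=(f+f\circ\tau_e)/2$, and $P_y=\prod_{e\in y}P_e$ for a matching $y$. Let $Y$ denote a sample from $\Pi_t$. The density of $\Pi_{t+1}$ is then obtained from that of $\Pi_t$ by the symmetric Markov operator $A_t=\mathbb E\,P_Y$. By convexity, every density $f$ satisfies
$$\operatorname{Ent}(A_tf)\le\operatorname{Ent}f-\mathbb E\operatorname{Ent}_Yf,\qquad
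\operatorname{Var}(A_tf)\le\operatorname{Var}f-\mathbb E\|Q_Yf\|^2.\tag{5}$$

We first show that no edge becomes too rare.

**Lemma 4.** *For all $e$ and $t$ we have $p_e(t)\ge1/(8N)$. From some time $t_0=O(\Delta^2\log n)$ on, $p_e(t)\ge1/(16\Delta^2)$.*

*Proof.* The set of edges of a matching that touch the ends of $e$ takes at most $\Delta^2+1$ values. Two independent parents agree on it with probability at least $1/(2\Delta^2)$. In that case both ends are free in the offspring with probability at least $1/4$. So $r_e(t)\ge\beta:=1/(8\Delta^2)$ for $t\ge1$.

Also $p_e(1)\ge1/(2\mu)$. The map $p\mapsto p(1+(\beta-p)/2)$ is increasing on $[0,1]$. It does not decrease any $p\le\beta$, and it multiplies any $p\le\beta/2$ by at least $1+\beta/4$. Both claims follow from (1). □

The remaining difficulty is that the edges of $Y$ may be strongly correlated. For the variance this does no harm.

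**Lemma 5.** *If a random matching $Y$ contains each edge with probability at least $\delta>0$, then $\mathbb E\|Q_Yg\|^2\ge\frac{\delta}{1+\Lambda}\operatorname{Var}g$ for all $g$.*

*Proof.* Delete edges of $Y$ at random to obtain a matching $B$ that contains each edge with probability exactly $\delta$. Put $H_B=\sum_{e\in B}Q_e$ and $H=H_E$.

We start with a Bochner-type computation, of the kind used in [BCDP06, CCC+25]. Let $h$ be any function. Sums over pairs below are over ordered pairs of distinct edges. For adjacent $e,e'$, the product $Q_eh(x)\,Q_{e'}h(x)$ vanishes unless both edges are addable in $x$. Completing the square at each vertex gives
$$\sum_{e,e'\text{ adjacent}}Q_eh(x)\,Q_{e'}h(x)\ \ge\ -2\sum_{e\text{ addable in }x}(Q_eh(x))^2 .$$
The right side has mean $-\sum_e\|Q_eh\|^2$. Therefore
$$\sum_{e,e'\text{ disjoint}}\langle Q_eh,Q_{e'}h\rangle\le\|Hh\|^2 .$$
Every term on the left is nonnegative, because $Q_e$ and $Q_{e'}$ are commuting orthogonal projections. The matching $B$ contains only disjoint pairs, each with probability at most $\delta$. Hence
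$$\mathbb E\|H_Bh\|^2\le\delta\big(\langle h,Hh\rangle+\|Hh\|^2\big).$$

Assume $g$ has mean zero, and take $h$ of mean zero with $Hh=g$. The last bound is then at most $\delta(1+\Lambda)\|g\|^2$. Since $P_BH_B=0$,
$$\delta\|g\|^2=\mathbb E\langle g,H_Bh\rangle=\mathbb E\langle Q_Bg,H_Bh\rangle\le\big(\mathbb E\|Q_Bg\|^2\big)^{1/2}\big(\delta(1+\Lambda)\big)^{1/2}\|g\| .$$
Finally, $\|Q_Bg\|\le\|Q_Yg\|$. □

The initial variance can be $\exp(\Theta(n\log n))$, so Lemma 5 alone would cost an extra factor of about $n$. To avoid it we turn to entropy.

**Lemma 6.** *Let $F\subseteq E$, and suppose $\Pr[Y\cap T\ne\emptyset]\ge\gamma|T|$ for all $T\subseteq F$. Then $\mathbb E\operatorname{Ent}_Yf\ge\gamma\sum_{e\in F}\operatorname{Ent}_ef$.*

*Proof.* For $z\ge0$ let $T_z=\{e\in F:\operatorname{Ent}_ef>z\}$. If $Y$ meets $T_z$, then $\operatorname{Ent}_Yf>z$. Integrate over $z$. □

We cannot yet verify this hypothesis with $F=E$. However, it can only fail because of a set of edges that the right parent seldom meets. The left parent has the same distribution, so it seldom meets that set either. The next lemma exploits this.

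**Lemma 7.** *Let $Y$ have distribution $\Pi_t$. Let $f$ be a density with $f\pi\le2\Pi_t$ and $f\le\exp(L)$, where $L\ge\Lambda$. For $0<\eta\le1/4$,*
$$\mathbb E\operatorname{Ent}_Yf\ \ge\ \frac{\eta}{4\Lambda N}\,\big(\operatorname{Ent}f-4\eta L\big).$$

*Proof.* Write $d=\mathbb E\operatorname{Ent}_Yf$ and $\nu=f\pi$. Choose $S\subseteq E$ maximizing
$$\eta|S|/\mu-\Pr[Y\cap S\neq\emptyset].$$
Comparison with the empty set shows that $\Pr[Y\cap S\ne\emptyset]\le\eta$. So the set $\Gamma$ of matchings avoiding $S$ satisfies $\nu(M\setminus\Gamma)\le2\eta$. Comparison with $S\cup T$ shows that $\Pr[Y\cap T\ne\emptyset]\ge\eta|T|/\mu$ for all $T\subseteq E\setminus S$.

Let $g=\sqrt f\,\mathbf 1_\Gamma$. For $e\notin S$, the set $\Gamma$ is invariant under $\tau_e$. Lemma 6 therefore gives
$$\sum_{e\notin S}\|Q_eg\|^2\le\sum_{e\notin S}\|Q_e\sqrt f\|^2\le\sum_{e\notin S}\operatorname{Ent}_ef\le\frac{\mu d}\eta .$$
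For the other edges,
$$\sum_{e\in S}\|Q_eg\|^2=\frac W2,\qquad\text{where } W=\sum_{e\in S}\nu\{x\in\Gamma: e\text{ is addable in }x\}.$$

To bound $W$, put $\delta=1/(8N)$. By Lemma 4 we can thin $Y\cap S$ to a matching $B$ that contains each edge of $S$ with probability exactly $\delta$. Let $j_B(x)$ be the number of edges of $B$ addable in $x$, and define
$$w_B(x)=\begin{cases}j_B(x)\log\frac32&\text{if }x\in\Gamma,\\ -\log2&\text{if }\emptyset\ne x\cap S\subseteq B,\\ 0&\text{otherwise.}\end{cases}$$
The matchings that agree outside $B$ with a given $x\in\Gamma$ form a cube of dimension $j=j_B(x)$. On this cube, $\exp(w_B)$ has average
$$2^{-j}\Big((3/2)^j+\frac{2^j-1}2\Big)\le1,$$
since $(3/2)^j\le(1+2^j)/2$. Outside these cubes $w_B=0$. Thus $P_B\exp(w_B)\le1$, and the variational formula for relative entropy gives $\nu(w_B)\le\operatorname{Ent}_Bf\le\operatorname{Ent}_Yf$.

Now average over $B$. A fixed $x\notin\Gamma$ satisfies $x\cap S\subseteq B$ with probability at most $\delta$. Hence
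$$d\ge\delta\big(W\log\tfrac32-2\eta\log2\big),\qquad\text{so}\qquad W\le20Nd+4\eta .$$

The matchings outside $\Gamma$ contribute at most $2\eta L$ to $\operatorname{Ent}f$. Those in $\Gamma$ contribute at most $\operatorname{Ent}(g^2)$, because $\pi(g^2)\le1$. By Theorem 3,
$$\operatorname{Ent}f\le2\eta L+\Lambda\Big(\frac{\mu d}\eta+10Nd+2\eta\Big)\le4\eta L+\frac{4\Lambda N}\eta\,d .\qquad\square$$

For small degrees a different estimate is better. Its proof combines known ideas: random blocks as in [Lee23], small components as in [CLV21], and tensorization as in [CP21, BCC+22]. We include it to make the dependence on $\Delta$ explicit.

**Lemma 8.** *If a random matching $Y$ contains each edge with probability at least $\delta>0$, then every density $f$ satisfies $\mathbb E\operatorname{Ent}_Yf\ge\Omega\big(\delta/(\Delta\log^3n)\big)\operatorname{Ent}f$.*

*Proof.* For $U\subseteq E$, inequality (4) and monotonicity give
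$$\operatorname{Ent}(P_Uf)\le\Lambda\sum_{e\in E}\operatorname{Ent}_{U\cup\{e\}}(P_Uf)=\Lambda\sum_{e\in E}\big(\operatorname{Ent}(P_Uf)-\operatorname{Ent}(P_{U\cup\{e\}}f)\big).$$
So adding a uniformly random edge to $U$ multiplies $\operatorname{Ent}(P_Uf)$, in expectation, by at most $1-1/(\Lambda\mu)$.

Put $\rho=1/(16\Delta)$, and form $U$ by a Poisson number of such draws, with mean $\rho\mu$. Then
$$\mathbb E\operatorname{Ent}_Uf\ge\big(1-\exp(-\rho/\Lambda)\big)\operatorname{Ent}f\ge\frac\rho{2\Lambda}\operatorname{Ent}f.$$
The edges belong to $U$ independently, each with probability at most $\rho$. There are at most $\mu(6\Delta)^J$ connected sets of $J$ edges. For a suitable $J=O(\log n)$, the probability that $U$ contains one is thus at most $\mu2^{-J}\le\rho/(4\Lambda)$. We can therefore fix a set $U$ whose components $C_1,C_2,\dots$ have fewer than $J$ edges each, and with $\operatorname{Ent}_Uf\ge\frac\rho{4\Lambda}\operatorname{Ent}f$.

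For vertex-disjoint edge sets we have $P_BP_{B'}=P_{B\cup B'}$. Let $U_i=C_1\cup\dots\cup C_{i-1}$, $f_i=P_{U_i}f$ and $g_i=P_{Y\cap U_i}f$. Then
$$\operatorname{Ent}_{C_i}f_i\le\Lambda\sum_{e\in C_i}\operatorname{Ent}_ef_i\le\frac{\Lambda J}\delta\,\mathbb E\operatorname{Ent}_{Y\cap C_i}f_i\le\frac{\Lambda J}\delta\,\mathbb E\operatorname{Ent}_{Y\cap C_i}g_i .$$
The last step is the data processing inequality for $P_{U_i}$, which maps $g_i$ to $f_i$ and commutes with $P_{Y\cap C_i}$. Both ends telescope when summed over $i$. This gives $\operatorname{Ent}_Uf\le(\Lambda J/\delta)\,\mathbb E\operatorname{Ent}_{Y\cap U}f$, and the lemma follows. □

**Theorem 4.** *For every simple graph and every $0<\epsilon\le1/2$, the lazy system satisfies $\|\Pi_t-\pi\|_{TV}\le\epsilon$ at all times after*
$$O\big(\min\{\mu+\Delta^2,\ \Delta^3\}\,\log^3n\,\log(n/\epsilon)\big)$$
*generations.*

*Proof.* Every density is at most $|M|\le\exp(n^2)$, and so has entropy at most $n^2$. The bound with $\Delta^3$ follows from Lemmas 4 and 8, inequality (5) and Pinsker's inequality. We prove the bound with $N=\mu+\Delta^2$ in three phases.

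*Phase 1: half of the mass acquires polynomially bounded density.* Put $R=\lceil2\log_2n\rceil$, $\eta=1/(48R)$ and $L_*=\max\{\Lambda,1/\eta\}$. We maintain a density $f$ and numbers $m\ge1/2$ and $L$ such that
$$m\,f\pi\le\Pi_t,\qquad f\le\exp(L).$$
Initially $f=\Pi_0/\pi$, $m=1$ and $L=n^2$. In each generation we replace $f$ by $A_tf$, which preserves both inequalities.

While $L>L_*$, perform the following round. Run $\lceil(4\Lambda N/\eta)\log(1/\eta)\rceil$ generations. By Lemma 7 and (5), the entropy of $f$, initially at most $L$, ends at most $5\eta L$. Since $z\log z\ge-1$, the mass that $f\pi$ gives to the set $\{\log f>L/4\}$ is then at most
$$\frac{5\eta L+1}{L/4}\le24\eta=\frac1{2R}.$$
Condition $f\pi$ on the complement of this set, and multiply $m$ by the mass of the complement. The new density is at most $2\exp(L/4)\le\exp(L/2)$, so we may halve $L$.

There are at most $R$ rounds, so $m$ stays at least $1/2$. The phase takes $O(N\log^4n)$ generations, and ends with $f\le\exp(L_*)=n^{O(1)}$.

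*Phase 2: this half becomes almost uniform.* By Lemmas 4 and 5 and inequality (5), each generation multiplies $\operatorname{Var}f$ by at most $1-1/(16\Lambda N)$. After $O(N\log^2n)$ further generations, and at all later times, $\|f\pi-\pi\|_{TV}\le1/(2N)$.

*Phase 3: this half mixes the rest.* Let $T$ be a nonempty edge set, and let $Z_0$ be the number of matchings avoiding $T$. For $e\in T$, deleting the edges at the ends of $e$ is at most $\Delta^2$-to-one on these matchings. Adding $e$ afterwards produces at least $Z_0/\Delta^2$ matchings that meet $T$ exactly in $e$. Thus
$$\pi\{x:x\cap T\ne\emptyset\}\ge\frac{|T|}{|T|+\Delta^2}\ge\frac{|T|}N .$$
At all times after Phase 2, it follows that
$$\Pi_t\{x:x\cap T\ne\emptyset\}\ge\frac12\Big(\frac{|T|}N-\frac1{2N}\Big)\ge\frac{|T|}{4N}.$$
Now Lemma 6 applies with $F=E$. By (4) and (5), each generation multiplies the entropy of the whole density $\Pi_t/\pi$ by at most $1-1/(4\Lambda N)$. By Pinsker's inequality, $O(N\log n\log(n/\epsilon))$ further generations suffice. □

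The proof of Theorem 1 is unchanged if isolated vertices are added to $G_k$, whose maximum degree is $3k-1$. Combining it with Theorem 4, we obtain the following.

**Corollary 1.** *Consider the number of generations that the best sequence of local rules, started from a uniformly random edge, needs to reach variation distance $1/n$. Its worst case over simple $n$-vertex graphs is $\Omega(n^2)$ and $O(n^2\log^4n)$. Its worst case over those of maximum degree at most $\Delta=\Delta(n)<n$ is polylogarithmic in $n$ if and only if $\Delta$ is.*

## 5 Conclusions and Open Problems

From a random edge, local mating needs about $n^2$ generations in the worst case, and the lazy form of the rule of [DSS96] is optimal up to logarithmic factors. These results concern the ideal system, whose generations are exact distributions. They remove the basis of the generator in [DSS96], but they do not exclude an RNC generator of another kind.

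Three questions remain. First, in terms of the degree alone, our bounds are $\Delta^2$ and $\Delta^3$ up to logarithms. Lemmas 4 and 5 suggest that $\Delta^2$ is correct, and an entropy version of Lemma 5 would prove it. Second, we have no upper bound for the non-lazy rule $R_1$ on graphs with two adjacent edges, where the parity obstruction disappears. Third, Lemma 1 relies on there being only two parents. We do not know whether a rule with a bounded number of parents, passing on only their edges and preserving the uniform distribution on every graph, can converge in polylogarithmically many generations.
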